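# Almost Linear Time MRF-MAP Inference with q-Submodular Potentials: Fixed Clique and Label Sizes, Polynomial Integer Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generic Cuts algorithm of Arora, Banerjee, Kalra and Maheshwari rests on a max flow min cut theorem for 2 label energies with submodular clique potentials. We extend this theorem to $q$-submodular potentials on $q+1$ labels, which include the submodular ($q=1$) and bisubmodular ($q=2$) ones. We also give a deterministic algorithm that finds an optimal labeling of an energy with $m$ such cliques in time $m^{1+o(1)}$, provided that $q$ and the clique size are fixed and the costs are integers of polynomial magnitude. Such a bound was known for $q=1$. To our knowledge, the only polynomial time method published for general potentials with $q\ge3$ is linear programming. The algorithm maintains a single commodity flow whose labels are allowed to change, and pays for each change with progress already made by the flow. Under the same restrictions the time bound holds for strongly tree-submodular potentials.

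**Key words:** Higher Order MRF-MAP, k-Submodular Function Minimization, Max Flow Min Cut, Almost Linear Time

## 1 Introduction

Segmentation, stereo and denoising are commonly posed as the minimization of a sum of clique potentials over labelings of pixels. For two labels and submodular potentials, Arora et al. [1] showed that the minimum is given by a max flow. They compute it in $O(2^kk^2n^3)$ steps when there are $n$ pixels and about $n$ cliques of size $k$. Other algorithms for this problem appear in [2, 3]. For fixed $k$ and polynomially bounded integer costs, the reduction of Axiotis et al. [4] and the max flow algorithm of Chen et al. [5] together give almost linear time.

A well studied extension to unordered labels is the class of $q$-submodular functions [6]. (The usual name is $k$-submodular, but we keep $k$ for the clique size.) Each pixel takes one of $q$ labels or a neutral label $0$. These potentials arise as relaxations of non-submodular energies, as in generalized roof duality [7] and partial optimality for the Potts model [8]. The available exact methods have the following limitations.

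- The basic LP relaxation is tight [9]. However, the bounds for general LP solvers are governed by matrix multiplication [10] and are at least quadratic in the number of cliques.
- Sums of certain unary and pairwise functions reduce to graph cuts [11], but this kind of representation does not cover the whole class [12].
- Combinatorial algorithms exist for $q=2$ [13], with running times of high degree. For $q\ge3$, flow methods are known for particular problems. One example is Hirai's algorithm for node capacitated multiflows [14], which solves a roughly linear number of submodular flow problems.

This leaves open whether the whole class can be solved about as fast as the 2 label problem.

**Contribution:** We show that it can. Theorem 1 is a max flow min cut theorem for real valued $q$-submodular clique potentials. Theorem 2 gives an exact deterministic algorithm running in time $m^{1+o(1)}$ on $m$ cliques, for fixed $k$ and $q$ and integer costs of at most quasi-polynomial magnitude. The arrangement of the cliques is arbitrary.

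Several ingredients come from earlier work. The signed label functions $\chi_a$ are from the min-max theorem of Huber and Kolmogorov [6], which corresponds to a single clique. Decreasing a potential along minimum ratio cycles is due to [5], and we use the data structure of [15] as a black box. Bounding a submodular function by pairwise capacities follows [4, 16]. Our use of flow costs to order the nodes is related to Hirai's perturbation by positive costs [14]. What we add is a constant time operation that changes the labels of a flow, and a concave term in the potential which makes that operation available whenever it is needed.

Section 2 develops the dual and the flow graph, with the algorithm and both theorems in Section 2.3. Section 3 treats labels arranged in a tree and discusses the scope of the results.

## 2 Primal Dual Schema

Let $\mathcal C$ be a family of $m$ cliques, each of size at most $k$, covering the pixels. Unary terms count as cliques. Pixel $p$ has labels $\{0,\dots,q_p\}$ with $q_p\le q$. The primal problem is to find

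$$E^*=\min_x E(x),\qquad E(x)=\sum_{c\in\mathcal C}W_c(x),$$

where $W_c$ depends only on the labels in $c$.

For labels $a,b$, let $a\sqcap b$ be $a$ if $a=b$, and $0$ otherwise. Let $a\sqcup b$ be $0$ if $a$ and $b$ are distinct and nonzero, and $\max(a,b)$ otherwise. These operations act on labelings coordinatewise. Every $W_c$ is assumed to be *$q$-submodular*:

$$W_c(x)+W_c(y)\ge W_c(x\sqcap y)+W_c(x\sqcup y).\tag{1}$$

We write $x\preceq y$ if $x_p\in\{0,y_p\}$ for all $p$. On the labelings below a fixed $y$, inequality (1) is ordinary submodularity.

We normalize $W_c(0)=0$. Except in Theorem 1, the costs are integers with $|W_c|\le U$, where $U\ge1$. Constants in $O(\cdot)$ depend only on $k$ and $q$. Time is counted in arithmetic operations and comparisons.

Give each clique its own *copy* of each of its pixels, making $N\le km$ copies in all. Join the copies of each pixel by a path, whose edges we call *links*. Each copy has at most two links, and linked copies lie in different cliques. For $a\ne0$ define

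$$\chi_a(l)=\begin{cases}1&l=a,\\0&l=0,\\-1&\text{otherwise,}\end{cases}$$

and let $\chi_0=0$. The unary function $-\chi_a$ satisfies (1), since $\chi_a(l)+\chi_a(l')\le0$ for distinct nonzero $l,l'$.

A dual *configuration* consists of a label $L_i$ and a real *excess* $e_i$ for each copy $i$, and numbers $w_{ij},w_{ji}\ge0$ for each link $ij$. Copy $i$ is *active* if $L_i\neq0$ and *idle* otherwise. An idle copy $i$ must have $e_i=0$ and $w_{ij}=0$ for all $j$. The *residual potential* of clique $c$ is

$$r_c(x)=W_c(x)+\sum_{i\in c}\Big[\Big(e_i+\sum_jw_{ij}\Big)\chi_{L_i}(x_i)-\sum_jw_{ji}\,\chi_{L_j}(x_i)\Big].\tag{2}$$

For a labeling $x$ of the pixels the link terms cancel, so

$$E(x)=\sum_cr_c(x)-\sum_ie_i\,\chi_{L_i}(x_i).\tag{3}$$

For $\mu\ge0$, a clique is *$\mu$-feasible* if

$$r_c(L)=0,\qquad r_c(x)\ge-\mu\ \text{ for }x\preceq L,\qquad r_c(x)\ge0\ \text{ for }x\succeq L.\tag{4}$$

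A configuration is $\mu$-feasible if all its cliques are. A *flow* is a $0$-feasible configuration, and its *value* is $-\|e\|_1$. Labelings play the role of cuts, with capacity $E(x)$.

Although (4) involves only labelings comparable with $L$, it controls all labelings.

**Lemma 1.** *In a $\mu$-feasible configuration, $r_c(x)\ge-2\mu$ for all $c$ and $x$. Hence $E^*\ge-\|e\|_1-2m\mu$.*

*Proof.* On the pair of labels $(x_i,L_i)$, the function $\chi_{L_i}$ satisfies (1) with equality. Every other term of (2) is $q$-submodular. Since $r_c(L)=0$, this gives

$$r_c(x)\ge r_c(x\sqcap L)+r_c(x\sqcup L).$$

Apply the same inequality to $x'=x\sqcup L$ to obtain

$$r_c(x)\ge r_c(x\sqcap L)+r_c(x'\sqcap L)+r_c(x'\sqcup L).$$

The first two arguments are below $L$ and the third is above $L$, so $r_c(x)\ge-2\mu$. The bound on $E^*$ follows from (3). ∎

### 2.1 Flow Interpretation of the Dual

Let $A_c$ be the set of active copies in $c$. For $i\in A_c$ put

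$$t_i=e_i+\sum_jw_{ij}-\sum_jw_{ji}\,\chi_{L_j}(L_i).\tag{5}$$

For $x\preceq L$ we then have $r_c(x)=W_c(x)+\sum_{i:x_i\ne0}t_i$. A link is *straight* if its ends are active and have the same label. Along straight links, (5) is the conservation law of an ordinary flow.

For $S\subseteq A_c$, let $L-S$ be $L$ with the labels in $S$ set to $0$. In a $\mu$-feasible clique define the *slack*

$$s_c(S)=\mu+r_c(L-S)=\mu+W_c(L-S)-W_c(L)-t(S),\tag{6}$$

where $t(S)=\sum_{i\in S}t_i$. The slack is nonnegative and submodular, and $s_c(\emptyset)=s_c(A_c)=\mu$. The slack of a union or intersection of sets is therefore at most the sum of their slacks.

For distinct $i,j\in A_c$ let

$$u(i,j)=\min\{s_c(S):i\in S,\ j\notin S\},$$

and let $S_{ij}$ attain this minimum. A nonempty proper subset $S$ of $A_c$ equals $\bigcup_{i\in S}\bigcap_{j\notin S}S_{ij}$. Hence for every $S\subseteq A_c$,

$$s_c(S)\le\mu+\sum_{i\in S,\ j\in A_c\setminus S}u(i,j).\tag{7}$$

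**Lemma 2.** *Suppose a configuration is $\mu$-feasible with $\mu\le U$. Then every slack is at most $7U$. The numbers $w_{ij}$ on links that are not straight, and the differences $|w_{ij}-w_{ji}|$ on straight links, are $O(mU+\|e\|_1)$.*

*Proof.* By (6), $t(S)\le3U$. Since $t(A_c)=-W_c(L)$, we also have $t(S)\ge-4U$. This bounds the slacks and gives $|t_i|\le4U$.

Take a maximal path of active copies joined by straight links, and sum $t_i-e_i$ over it. By (5) the straight links cancel, and what remains is the sum of the nonnegative numbers $w_{ij},w_{ji}$ on the links leaving the path. This bounds those numbers. Summing over an initial segment of the path then bounds the differences. ∎

The next lemma restores feasibility in one clique. It is the only way in which a copy acquires a label.

**Lemma 3 (Repair).** *Let $\varepsilon\ge0$, and let $b_i\ge0$ be given for the idle copies of $c$. Suppose that $r_c(L)\le\varepsilon$, that $r_c(x)\ge-\varepsilon$ for $x\preceq L$, and that*

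$$r_c(x)-r_c(L)+\sum_{i\text{ idle},\ x_i\ne0}b_i\ge0\qquad\text{for }x\succeq L.$$

*Then $c$ can be made $0$-feasible in $O(1)$ time. The excess of each active copy changes by at most $k\varepsilon$, and some idle copies may become active with $0\le e_i\le b_i$. No other residual potential changes.*

*Proof.* Add $\varepsilon$ to the excess of each active copy, so that $r_c\ge0$ below $L$. Then lower these excesses one at a time, as far as this inequality allows. Each active copy now lies in the support of a zero of $r_c$ below $L$. Such zeros are closed under $\sqcup$, so $r_c(L)=0$. Each net change is at most $\varepsilon$ and their sum is at least $-\varepsilon$, so each has magnitude at most $k\varepsilon$. The differences $r_c(x)-r_c(L)$ for $x\succeq L$ have not changed.

Now consider, for $x\succeq L$,

$$F(x)=r_c(x)+\sum_{i\text{ idle},\ x_i\ne0}b_i.$$

This is a nonnegative $q$-submodular function of the idle coordinates. Lower the $b_i$ one at a time as far as possible, keeping $b_i\ge0$ and $F\ge0$. For each $i$ with $b_i>0$, choose a zero of $F$ that is nonzero at $i$.

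Two zeros of $F$ cannot have distinct nonzero labels at such an $i$. If they did, (1) would be strict for $F$, and $F$ would take a negative value. So joining $L$ successively with the chosen zeros gives a zero $L^*\succeq L$ that is nonzero wherever $b_i>0$.

Replace $L$ by $L^*$, and give each newly active copy the excess $b_i$. The new residual $r_c^*$ equals $F$ on those $x\succeq L$ that are comparable with $L^*$. Thus $r_c^*(L^*)=r_c^*(L)=0$, and $r_c^*\ge0$ above $L^*$. For $x\preceq L^*$, submodularity gives

$$r_c^*(x)\ge r_c^*(x\sqcap L)+r_c^*(x\sqcup L)\ge0.$$

A newly active copy $i$ has $w_{ij}=0$ for all $j$, so other cliques are unaffected. ∎

We need two operations on a link $ij$ with $i$ active. Both preserve $\mu$-feasibility.

- **Shift$(i,j,\eta)$**, for $\eta\ge-w_{ij}$. Add $\eta$ to $w_{ij}$ and subtract $\eta$ from $e_i$. If $j$ is active, add $\eta\chi_{L_i}(L_j)$ to $e_j$; no quantity in (4) then changes. If $j$ is idle, repair its clique with $\varepsilon=\mu$, $b_j=|\eta|$ and all other $b$'s zero.
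- **Transfer$(i,j)$**, for $j$ active with $L_j\neq L_i$. Add $w_{ij}$ to $w_{ji}$ and set $w_{ij}=0$. The two residuals change by multiples of $\chi_{L_i}+\chi_{L_j}$. This function vanishes on $0$, $L_i$ and $L_j$, so no quantity in (4) changes.

A copy $i$ can give up its label only after all its $w_{ij}$ have been removed. Transfer removes an arbitrarily large $w_{ij}$ at no cost when the two labels differ. The potential of the next section deals with straight links.

### 2.2 Flow Graph Construction

We use the fully dynamic minimum ratio cycle structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg, together with its dynamic tree maintenance of the flow. Circulations may take either sign on an edge.

**Fact 1 ([15]).** *Consider a multigraph with $O(m)$ nodes and oriented edges. Each edge $a$ has a length $\ell_a>0$, a gradient $g_a$ and a counter $f_a$. Fix $\xi>0$, and suppose $\ell_a^{\pm1}$, $\xi^{\pm1}$ and $|g_a|$ are at most $\exp(\log^{O(1)}m)$. For some $\gamma=m^{o(1)}$, there is a deterministic data structure that supports inserting an edge with counter zero, deleting an edge, reading a counter, and an operation* Step. *Each* Step *does one of the following.*

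- *It correctly declares that $g\cdot\Delta\ge-\sum_a\ell_a|\Delta_a|$ for every circulation $\Delta$.*
- *It adds to $f$ a circulation $\Delta$ with $g\cdot\Delta=-\xi/\gamma$ and $\sum_a\ell_a|\Delta_a|\le\xi$. It then reports a set of edges that includes every edge for which $\ell_a|f_a|$ has reached $\xi$ for the first time.*

*Any $J$ operations take time $(m+J)m^{o(1)}$. The amortized number of edges reported per* Step *is $m^{o(1)}$.*

Let $C$ be a sufficiently large constant depending on $k$ and $q$. In the estimates below, the constants in $O(\cdot)$ do not depend on $C$. By adding zero potentials on new pixels we may assume $C\le m$ and $1\le\gamma\le m$. The algorithm works in phases, each with a scale $\lambda\in[1/(2Cm^2),\,U]$. Put

$$\Lambda=\ln(mU),\qquad B=CmU,\qquad K=k(2^k+17),$$

$$\nu=\frac{\lambda}{C\gamma},\qquad\mu=\frac{\nu}{C\Lambda},\qquad\xi=\frac{\mu}{C\gamma}.$$

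During a phase the configuration is $\mu$-feasible, all slacks are positive, and $w_{ij},w_{ji}>0$ on straight links. Some active copies with negative excess are *marked*, and $M_c$ is the set of marked copies in $c$. For nonempty $S\subseteq M_c$ define

$$\kappa_c(S)=\mu+s_c(S)+\sum_{i\in S}\ \sum_{j:\ ij\text{ straight}}w_{ij}.$$

This measures the cost of making $S$ idle.

Let $H(e)=e^2/(2\lambda)$ for $|e|\le\lambda$, and $H(e)=|e|-\lambda/2$ otherwise. This function is even and $1$-Lipschitz. The potential is $\Phi=\sum_c\Phi_c$, where

$$\begin{aligned}\Phi_c={}&\sum_{i\in A_c}H(e_i)-\mu\sum_{S\subseteq A_c}\ln\frac{s_c(S)}{\mu}+\mu\sum_{\substack{i\in c\\ ij\text{ straight}}}\Big(\frac{w_{ij}}B-\ln\frac{w_{ij}}\mu\Big)\\&+K\mu\sum_{\emptyset\ne S\subseteq M_c}\ln\frac{\kappa_c(S)}\mu.\end{aligned}\tag{8}$$

We call the terms in the last three sums *logarithmic*. The last sum is concave, and rewards making some $\kappa_c(S)$ small. Through (6), we regard $\Phi_c$ as a function of the variables $e_i,w_{ij},t_i$ with $i\in c$. For distinct $i,j\in A_c$ write

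$$\beta_i=\sum_{S:\ i\in S\subseteq M_c}\frac{K\mu}{\kappa_c(S)},\qquad\pi_{ij}=\sum_{S\subseteq A_c:\ i\in S,\ j\notin S}\frac{\mu}{s_c(S)}.$$

The flow graph has a node for each copy and one ground node $o$. For each $i\in A_c$, clique $c$ owns the following edges.

| Edge | Effect of one unit | Gradient | Length |
|---|---|---|---|
| $i\to o$ | raises $e_i$ | $H'(e_i)$ | $0.01$ |
| $i\to j$, with $ij$ straight | raises $w_{ij}$ | $\beta_i+\mu/B-\mu/w_{ij}$ | $\mu/w_{ij}$ |
| $i\to j$, with $j\in A_c\setminus\{i\}$ | lowers $t_i$, raises $t_j$ | $\beta_i-\beta_j-\pi_{ij}+\pi_{ji}$ | $\pi_{ij}+\pi_{ji}$ |

Each gradient is the derivative of $\Phi$ under the stated effect. A circulation preserves (5), the equation $r_c(L)=0$, and the values of $r_c$ above $L$.

The counters of Fact 1 store changes to the variables implicitly. To *refresh* a clique, we read its counters, record the exact values of its variables, and reinsert its edges with the resulting gradients and lengths. A clique is refreshed whenever one of its edges is reported. It is also refreshed whenever an operation other than Step changes its variables, labels, marks or straight links.

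**Lemma 4.** *A* Step *that adds a circulation keeps all slacks and straight link variables positive. It lowers $\Phi$ by at least $\xi/(2\gamma)$, and changes $e$ by at most $100\xi$ in $\ell_1$ norm. Recorded excesses are always within $0.001\lambda$ of the true ones. Recorded values of $s_c$, $w$ and $\kappa_c$ are within a factor $2$ of the true ones.*

*Proof.* Before the Step every edge has $\ell_a|f_a|\le\xi$. So $\ell_a|f_a|\le2\xi$ on the whole segment that the Step traverses.

On this segment each $e_i$ is within $200\xi$ of its record. Each straight $w_{ij}$ and each slack has relative error $O(\xi/\mu)$, because every edge affecting it has length at least $\mu$ divided by its recorded value. The same relative bound follows for $\kappa_c$.

For $i\in S$ and straight $ij$ we have $\kappa_c(S)\ge s_c(S)$ and $\kappa_c(S)\ge w_{ij}$. The table therefore shows that each true gradient differs from the recorded one by $O(\xi/\mu)\ell_a\le\ell_a/(2\gamma)$. Integrating along the segment, $\Phi$ changes by at most $-\xi/\gamma+\xi/(2\gamma)$. The bound on the change of $e$ comes from the lengths of the ground edges. ∎

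### 2.3 Max Flow Min Cut Relationship for q-Submodular Potentials and the Algorithm

To *normalize* a straight link, add the same real number to $w_{ij}$ and $w_{ji}$ so that the smaller one becomes $\mu$. This changes no residual.

The algorithm starts with $\lambda=U$ and all copies idle. It repairs every clique with $\varepsilon=0$ and $b_i=U$. A phase begins with no marks and with all straight links normalized. It repeatedly performs the first applicable operation in the following list. Conditions are tested on recorded values, and operations are carried out on true values.

1. **Mark or Unmark.** Mark an unmarked copy with $e_i\le-0.2\lambda$, or unmark a marked copy with $e_i\ge-0.1\lambda$.
2. **Recentre.** If a slack of $c$, or a straight $w_{ij}$ with $i\in c$, is below $\mu\exp(-C\Lambda)$, repair $c$ with $\varepsilon=\mu$ and $b=0$.
3. **Push.** If a link $ij$ is not straight, $e_i\ge0.6\lambda$ and $e_j\ge-0.4\lambda$, do Shift$(i,j,\nu)$.
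4. **Retract.** If $i$ is marked, $j$ is idle and $w_{ij}\ge\nu$, do Shift$(i,j,-\nu)$.
5. **Release.** If $\kappa_c(S)\le\nu$ for some nonempty $S\subseteq M_c$, do the following.
   - Treat the links $ij$ with $i\in S$ one at a time. Do Transfer$(i,j)$ if $j$ is active with a different label, and Shift$(i,j,-w_{ij})$ otherwise.
   - Put $b_i=|e_i|+3\nu$ for each copy of $c$ that is idle or in $S$.
   - Make the copies in $S$ idle and unmarked, with zero excess. Repair $c$ with these $b_i$ and $\varepsilon=2\nu$.
6. **Step.** Call Step. If it makes the declaration of Fact 1, the phase ends.

At the end of each operation, we normalize every straight link with an end in a clique that was repaired. When a phase ends with $\lambda<1/(Cm^2)$, the algorithm stops. Otherwise it repairs every clique with $\varepsilon=\mu$ and $b=0$, halves $\lambda$, and starts a new phase.

**Lemma 5.** *Release preserves $\mu$-feasibility. It raises $\sum_iH(e_i)$ and $\|e\|_1$ by $O(\nu)$. The increases it causes in the numbers $e_i^-=\max(-e_i,0)$ total $O(\nu)$.*

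*Proof.* Each Shift has magnitude at most $2\nu$. For a link that was straight, this holds because the true $\kappa_c(S)$ is at most $2\nu$. For a link whose other end was idle, it holds because Retract did not apply. The link operations thus change $e$ by $O(\nu)$ and preserve $\mu$-feasibility. By Lemma 1, $r_c\ge-2\mu$ after them.

Making $S$ idle replaces $r_c$ by

$$r_c'(x)=r_c(x)-\sum_{i\in S}e_i\chi_{L_i}(x_i)\ \ge\ -2\mu-\sum_{i\in S:\ x_i\neq0}|e_i|,$$

and changes no other residual. Below $L-S$ we have $r_c'=r_c\ge-\mu$, and also $r'_c(L-S)\le2\nu$. Since $3\nu\ge2\mu+2\nu$, the hypotheses of Lemma 3 hold.

After the repair, each copy that was idle or in $S$ has excess in $[0,|e_i|+3\nu]$. The other excesses in $c$ move by $O(\nu)$. The claims follow because $H$ is even and $1$-Lipschitz. ∎

Release may increase $\Phi$ slightly. However, it leaves the released copies with nonnegative excess, and they must travel a long way before they can be released again. This bounds the length of a phase.

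**Lemma 6.** *If $\|e\|_1+E^*\le5N\lambda$ at the start of a phase, the phase ends after $O(C^3m\gamma^3\Lambda)$ operations.*

*Proof.* The initial potential satisfies $\Phi_0\le-E^*+O(m\lambda)$, by Lemma 2. We have $H(e)\ge|e|-\lambda/2$ and

$$\frac wB-\ln\frac w\mu\ \ge\ \frac w{2B}-\ln\frac{2B}\mu.$$

Together with Lemma 2, this shows that each logarithmic term is at least $-O(\mu\Lambda)$. With Lemma 1 it gives

$$\Phi\ \ge\ \|e\|_1+\sum_{ij\text{ straight}}\frac{\mu w_{ij}}{2B}-O(m\lambda)\ \ge\ -E^*-O(m\lambda).\tag{9}$$

We show by induction over the operations that $\Phi\le\Phi_0+m\lambda$. While this holds, (9) gives $\|e\|_1=O(mU)$ and $w_{ij}\le(mU)^{O(1)}$.

*Effect of one operation.* Each of operations 1–5 creates, removes or changes $O(1)$ logarithmic terms. We check that the new terms are at most $O(\mu\Lambda)$:

- Slacks change only in repaired cliques, where they become at least $\mu$.
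- A new or changed straight link is normalized, so its variables lie in $[\mu,B]$ by Lemma 2.
- Every ratio $\kappa_c(S)/\mu$ is at most $(mU)^{O(1)}$.

The logarithmic terms therefore rise by $O(\mu\Lambda)=O(\nu/C)$ in total. This gives the following bounds.

- Recentre replaces a term of size at least $\mu(C\Lambda-1)$, and changes $e$ by $O(\mu)$. It lowers $\Phi$ by at least $\mu$.
- Push lowers $H(e_i)$ by at least $0.59\nu$, and raises the other excess terms by at most $0.41\nu+O(\mu)$. It lowers $\Phi$ by at least $0.05\nu$.
- Retract lowers $H(e_i)$ by at least $0.09\nu$, since Unmark did not apply. It raises the other excess terms by at most $H(\nu)+O(\mu)$. It too lowers $\Phi$ by at least $0.05\nu$.
- Mark, Unmark and Release raise $\Phi$ by $O(\nu)$.

*Amortization.* Let $G$ be the total decrease of $\Phi$ so far due to Recentre, Push, Retract and Step. Let $Z$ be the number of Mark, Unmark and Release operations so far. Let $V$ be the sum of all increases of the numbers $e_i^-$. The bounds above and Lemmas 4 and 5 give

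$$V=O(\gamma G+\nu Z).$$

A copy has $e_i^-\le0.11\lambda$ just after it loses its mark, and $e_i^-\ge0.19\lambda$ when it is next marked. So there have been at most $N+V/(0.08\lambda)$ markings. Each Unmark or Release removes at least one mark. Hence

$$Z\le2N+O(\gamma G/\lambda)+O(Z/C),$$

which gives $Z=O(m+\gamma G/\lambda)$. These $Z$ operations have raised $\Phi$ by $O(\nu Z)=O(m\nu+G/C)$. For large $C$,

$$\Phi\le\Phi_0-G/2+m\lambda,$$

completing the induction.

By (9), $G=O(m\lambda)$. Each operation counted in $G$ contributes at least $\xi/(2\gamma)$, and $\lambda/\xi=C^3\gamma^2\Lambda$. The bound follows. ∎

We now examine the end of a phase, when operations 1–5 do not apply. Until stated otherwise, all quantities have their recorded values. The recorded slacks of a clique are its exact slacks at an earlier time, so they are submodular and satisfy (7).

Give each edge the cost $\ell+g$ forwards and $\ell-g$ backwards. The declaration of Step says that there is no negative cycle. So there are heights $y$, with $y_o=0$, such that $|g_{ij}-(y_i-y_j)|\le\ell_{ij}$ on every edge. Put $z_i=y_i-\beta_i$. From the table,

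$$|y_i-H'(e_i)|\le0.01\qquad\text{for active }i,\tag{10}$$

$$z_i-\mu/B\ \le\ y_j\ \le\ z_i+2\mu/w_{ij}\qquad\text{for straight }ij,\tag{11}$$

$$z_j-z_i\ \le\ 2\pi_{ij}\ \le\ 2^{k-1}\mu/u(i,j)\qquad\text{for distinct }i,j\in A_c.\tag{12}$$

Since Release does not apply, every $\kappa_c(S)$ exceeds $\nu$. Hence $0\le\beta_i\le0.01$. The next lemma is the purpose of the concave term in (8).

**Lemma 7.** *At the end of a phase, every active copy has $y_i>-0.3$.*

*Proof.* Let $i\in A_c$ have the least height among all active copies, and suppose $y_i\le-0.3$. By (10), $i$ is marked. Put

$$\kappa=\min\{\kappa_c(S):i\in S\subseteq M_c\}>\nu.$$

Then $z_i\le y_i-K\mu/\kappa$.

Let $S^*$ be the intersection of the sets $S_{ij}$ over all $j$ with $u(i,j)<\kappa/(2k)$. If there is no such $j$, let $S^*=A_c$. In either case $i\in S^*$ and $s_c(S^*)\le\kappa/2$.

Every $j\in S^*\setminus\{i\}$ has $u(i,j)\ge\kappa/(2k)$. By (12) and the choice of $K$, every $j\in S^*$ satisfies

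$$z_j\le z_i+k2^k\mu/\kappa\le y_i-17k\mu/\kappa.\tag{13}$$

In particular $y_j\le-0.29$, so $j$ is marked. Thus $S^*\subseteq M_c$ and $\kappa_c(S^*)\ge\kappa$.

The sum defining $\kappa_c(S^*)$ has at most $2k$ link terms, and they total at least $\kappa-\mu-\kappa/2\ge\kappa/4$. So some straight link $jl$ with $j\in S^*$ has $w_{jl}\ge\kappa/(8k)$. By (11) and (13),

$$y_l\le z_j+16k\mu/\kappa<y_i.$$

This contradicts the choice of $i$. ∎

Call a set $T$ of active copies *consistent* if, for the true excesses,

- every copy in $T$ has $e_i>0$, and every copy outside $T$ has $|e_i|\le\lambda$;
- every link with an end in $T$ is straight and has both ends in $T$.

Assigning $L$ on $T$ and $0$ elsewhere then gives a labeling $x^T$ of the pixels. By (3), the true values satisfy

$$E(x^T)+\|e\|_1\le\sum_cs_c(A_c\setminus T)+N\lambda.\tag{14}$$

**Lemma 8.** *At the end of a phase there is a consistent set $T$ whose true slacks satisfy $\sum_cs_c(A_c\setminus T)\le N\lambda$. Hence the true excesses satisfy $\|e\|_1+E^*\le2N\lambda$.*

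*Proof.* For $\theta\in[0.7,0.9]$, let $T_\theta$ be the set of active copies with $y_i>\theta$. The first condition of consistency follows from (10) and Lemmas 4 and 7.

Every recorded excess is at least $-0.31\lambda$, and those in $T_\theta$ are at least $0.69\lambda$. Since Push does not apply, all links at $T_\theta$ are straight. A copy $i\in T_\theta$ is unmarked, so $z_i=y_i$. By (11), each copy $j$ linked to $i$ has $y_j\ge y_i-\mu/B$. Thus $T_\theta$ is consistent except for a set of $\theta$ of measure at most $2N\mu/B\le0.1$.

If $i\in A_c\setminus T_\theta$ and $j\in A_c\cap T_\theta$, then $z_i\le\theta<z_j$. By (12), this happens for a set of $\theta$ of measure at most $2^{k-1}\mu/u(i,j)$. So (7) gives

$$\int_{0.7}^{0.9}\sum_cs_c(A_c\setminus T_\theta)\,d\theta=O(m\mu).$$

Some consistent $T_\theta$ therefore has recorded slack sum $O(m\mu)$. Its true slack sum is at most twice as large, and so at most $N\lambda$. The last claim follows from (14). ∎

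Lemma 8 supplies the hypothesis of Lemma 6 for the next phase, because the repairs between phases change $e$ by only $O(m\mu)$. For the first phase the hypothesis holds because $\|e\|_1\le NU$ and $E^*\le0$.

**Theorem 1.** *For real valued $q$-submodular clique potentials with $W_c(0)=0$, the maximum value of a flow is attained and equals $E^*$.*

*Proof.* By Lemma 1, no flow has value greater than $E^*$.

For the converse, note that Step can be implemented for any $U$, with $\gamma=1$, by an ordinary negative cycle search. The analysis of the phases therefore applies to all integer potentials.

The normalized $q$-submodular potentials form a rational polyhedral cone. So the given potentials are the limit of a sequence of rational ones. Multiply the $h$-th member of this sequence by a common denominator $D_h\ge h$, run the algorithm, and divide the result by $D_h$. For the $h$-th energy this gives a $\mu_h$-feasible configuration with $\mu_h\to0$. By Lemma 8, its value is at least $E^*-o(1)$.

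On each straight link, subtract the smaller variable from both. By Lemma 2 the configurations are now bounded. Some subsequence has constant $L$ and converges, and its limit is a flow of value at least $E^*$. ∎

**Theorem 2.** *Fix $k$ and $q$. Let $E$ be a sum of $m$ integer valued $q$-submodular potentials on cliques of size at most $k$, with magnitudes at most $U\le\exp(\log^{O(1)}m)$. Then a labeling minimizing $E$ can be computed deterministically in time $m^{1+o(1)}$.*

*Proof.* There are $O(\Lambda)$ phases, each with $m^{1+o(1)}$ operations by Lemma 6. Each of operations 1–5 touches $O(1)$ cliques. Each condition involves one clique or two linked cliques, so lists of applicable operations can be maintained in $O(1)$ time per refresh.

Recentre and Lemma 4 keep all slacks and straight link variables at least $\mu\exp(-C\Lambda)/2$. Lemma 2 and the proof of Lemma 6 bound them from above. Lengths and gradients thus lie in the range required by Fact 1, and the total time is $m^{1+o(1)}$.

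It remains to extract a labeling. Read all true values after the last phase. By a graph search, find the smallest set $T^0$ of copies such that

- $T^0$ contains every $i$ with $|e_i|>\lambda$;
- $T^0$ is closed under links;
- if $j\in A_c\cap T^0$, $i\in A_c$ and $u(i,j)>N\lambda$, then $i\in T^0$.

This takes $O(m)$ time. The set $T$ of Lemma 8 has all three properties. So $T^0\subseteq T$, and $T^0$ is consistent.

By (7), $s_c(A_c\setminus T^0)\le\mu+k^2N\lambda$ for every $c$. Inequality (14) and Lemma 1 give

$$E(x^{T^0})-E^*\le m(\mu+k^2N\lambda)+N\lambda+2m\mu=O(m^2\lambda)<1.$$

Both energies are integers, so $x^{T^0}$ is optimal. ∎

## 3 Extension to Trees and Discussion

Suppose the labels of each pixel are the nodes of a rooted tree. Let $a\sqcap b$ and $a\sqcup b$ be the two middle nodes of the path from $a$ to $b$, with $a\sqcap b$ the one nearer the root. They coincide if the path has even length. Potentials satisfying (1) for these operations are called *strongly tree-submodular* [17]. A star rooted at its centre gives $q$-submodularity, and a path rooted at an end gives $L^\natural$-convexity.

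**Corollary 1.** *For fixed clique size and fixed size of the label trees, a sum of $m$ strongly tree-submodular potentials with integer values of magnitude at most $\exp(\log^{O(1)}m)$ can be minimized deterministically in time $m^{1+o(1)}$.*

*Proof.* We use Kolmogorov's outward descent [17]. Let $x$ be optimal among labelings of depth at most $d$. Among the optimal labelings of depth at most $d+1$, choose $y$ with the least total distance from $x$.

The labeling $x\sqcap y$ has depth at most $d$, so (1) gives $E(x\sqcup y)\le E(y)$. Each coordinate of $x\sqcup y$ lies on the path from $x_p$ to $y_p$. By the choice of $y$, we have $x\sqcup y=y$. So each $y_p$ is either $x_p$ or a child of $x_p$.

Restricted to these labels the potentials are $q$-submodular, with $x_p$ as the neutral label. Starting from the roots, one application of Theorem 2 per level of the trees therefore suffices. ∎

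The table compares the results for fixed $k$ and $q$ and polynomially bounded integer costs.

| Potentials | Earlier method | This paper |
|---|---|---|
| Submodular, 2 labels | $O(m^3)$ [1], then $m^{1+o(1)}$ [4, 5] | $m^{1+o(1)}$ |
| Bisubmodular | LP [9] or oracle algorithms [13] | $m^{1+o(1)}$ |
| $q$-submodular, $q\ge3$ | LP [9] | $m^{1+o(1)}$ |
| Strongly tree-submodular, arbitrary fixed trees | LP [9] | $m^{1+o(1)}$ |

The improvement lies in the last three rows. Unlike the bound of [1], ours is not strongly polynomial, and its constants grow exponentially with $k$. We have not implemented the algorithm and make no claim about its practical speed.

## 4 Conclusions

The equality of max flow and minimum energy extends from 2 label submodular potentials to all $q$-submodular potentials. For fixed clique and label sizes and polynomially bounded integer costs, an optimal labeling can be found in almost linear time. This is optimal up to the factor $m^{o(1)}$. We do not know whether polylogarithmically many ordinary max flow computations would suffice for $q\ge3$, or whether the method extends to potentials that are submodular on non-distributive lattices.
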